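# Bandwidth, Privacy and Robustness in Federated Aggregation: A Near-Tight One-Round Trade-off and Lower Bounds for Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning can provide client-level Differential Privacy against an untrusted server if clients mask their noisy updates with correlated keys. Kerkouche, Ács and Castelluccia observed that such a scheme needs longer messages, and is easier to attack, than its non-private version. We show that privacy conflicts with both bandwidth and robustness however the keys are distributed.

Suppose that $N$ clients hold vectors in the unit ball of $\mathbb R^d$, that each sends $b$ bits, and that $t$ of them are malicious. Privacy is information-theoretic, with $\varepsilon\le1$ and $\delta\le(12N)^{-3}$. Up to polylogarithmic factors, the optimal squared error of one-round mean estimation is

$$\min\Big\{1,\ \frac d{Nb}+\frac{d\,(1+t+d/b)+t^2}{N^2\varepsilon^2}\Big\},$$

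provided that $b$ is at least logarithmic and does not lie between $d/72$ and $N\varepsilon^2/72$. Thus, even without malicious clients, compression multiplies the cost of privacy by $d/b$. This does not happen with a trusted server or a shuffler. The matching protocol uses only modular sums over random groups, and runs in polynomial time when $d\ge N$.

The terms that do not involve $b$ remain lower bounds for any number of adaptive rounds. This requires that clients keep no secret state, that privacy survives tampering with their replies, and that the malicious set may change between rounds.

**Keywords:** Differential Privacy, Federated Learning, secure aggregation, bandwidth, robustness, lower bounds.

## 1 Introduction

A server that holds all the training data can make its model differentially private by adding noise once. In Federated Learning the data stays with the clients, who often do not trust the server. The usual remedy is to let each client add a small share of the noise and hide the result under a mask. The masks cancel in the sum, so the server learns only a sufficiently noisy aggregate [2, 3, 4].

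Kerkouche, Ács and Castelluccia [1] asked for a scheme that is at once bandwidth efficient, private, secure and accurate. Their non-private scheme sends one bit per parameter and resists several attacks. Adding masks and distributed noise caused two problems. First, messages grew about twentyfold, and grew further as $\varepsilon$ decreased. Second, one percent of malicious clients was enough to prevent convergence. They pointed to a trade-off between privacy and bandwidth, and suggested a possibly fundamental one between privacy and robustness.

These observations concern one protocol. A designer could use overlapping groups, secret sampling of coordinates, correlated noise, non-linear encodings or many rounds. There is also reason for hope, since compression and privacy do not interfere with each other when a shuffler is available [8].

This paper bounds what can be gained from any distribution of keys. The answer is expressed by

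$$\Phi=\min\Big\{1,\ \frac d{Nb}+\frac{d}{N^2\varepsilon^2}+\frac{d^2}{bN^2\varepsilon^2}+\frac{td+t^2}{N^2\varepsilon^2}\Big\}.$$

The first two terms are the known costs of compression alone and of privacy alone. The last two are the costs of combining privacy with short messages and with malicious clients. For $\varepsilon\le 1$ and $\delta\le(12N)^{-3}$, our contributions are the following.

- We prove a trade-off between privacy and bandwidth. Every private one-round protocol with $b\le d/72$ has error $\Omega(\min\{1,d^2/(bN^2\varepsilon^2)\})$, even if all clients are honest. Keys, encoders and decoder are arbitrary, and the estimate may be biased. The proof shows that a limit of $b$ bits acts like $d/b$ malicious clients.

- We prove that interaction does not remove the trade-off between privacy and robustness for stateless clients. The error is $\Omega(\min\{1,(d+td+t^2)/(N^2\varepsilon^2)\})$ for any number of rounds. Here privacy must hold even if replies are tampered with, and the malicious set may change between rounds. The term $td$ is already caused by the Random Update Attack considered in [1]. A lower bound for convex federated training follows.

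- We give a one-round protocol, GroupFed, with error $\Phi$ up to polylogarithmic factors whenever $b$ is at least logarithmic. It needs only the additive masks used in [1]. Its decoder runs in polynomial time if $d\ge N$, and searches over sets of clients otherwise.

**Organization:** Section 2 gives the background. Section 3 describes GroupFed and its accuracy. Section 4 treats privacy and its conflict with bandwidth, and Section 5 treats malicious clients. Section 6 discusses earlier work and Section 7 summarizes the results and their limits. The proofs are in the Appendix.

## 2 Background

Throughout, $N\ge2$, $0\le t\le N$, $b\ge1$, $0<\varepsilon\le1$ and $0<\delta\le(12N)^{-3}$. We write $\Lambda=\ln(Nd/(\varepsilon\delta))$. The letters $c$ and $C$ denote positive absolute constants, and norms are Euclidean.

### 2.1 Federated Aggregation with Keys

Client $i$ holds a vector $x_i$ in the unit ball of $\mathbb R^d$, such as a clipped model update. The server wants $\bar x=\frac1N\sum_i x_i$.

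**Definition 1 (Protocol).** A protocol has a finite number $R$ of rounds. In each round:

1. The server broadcasts a query $q$, computed from its coins and the values received so far.
2. Keys $(\omega_0,\dots,\omega_N)$ are drawn afresh from an arbitrary joint distribution that depends only on $q$.
3. Client $i$ sends a message $V_i$ computed from $(q,x_i,\omega_i)$. The server also receives $V_0=\omega_0$.

Finally the server outputs $\hat x$. Its coins and all messages range over finite sets. The query fixes the length of each client's message, which may be zero. The protocol *uses $b$ bits* if no client ever sends more than $b$ bits in total.

Private coins are part of the keys. A *secure sum* over a set $S$ is the special case in which the members of $S$ add uniform masks that sum to zero modulo some integer. Definition 1 also covers local privacy, discretized correlated noise and secret sampling. Clients are *stateless*: apart from their data, they carry no secret from one round to the next. This is no restriction when $R=1$.

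Let $P_q^x$ be the law of $V=(V_0,\dots,V_N)$ on query $q$ and data $x$. For $T\subseteq[N]$, let $V_{-T}$ omit the messages of $T$. Then

$$\text{the law of }V_{-T}\text{ under }P_q^x\text{ does not depend on }(x_i)_{i\in T}.\tag{1}$$

An adversary with $t$ *malicious clients* sees all the messages of a round and replaces those of at most $t$ clients. The *error* of a protocol is the supremum of $\mathbb E\|\hat x-\bar x\|^2$ over datasets and such adversaries.

### 2.2 Differential Privacy

**Definition 2 (Differential Privacy).** A random variable $W(x)$ is $(\varepsilon,\delta)$-DP if $\Pr[W(x')\in E]\le e^\varepsilon\Pr[W(x)\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one client.

Let $Z$ be a real function of $W$ with $|Z|\le H$. Integrating the tails of its positive and negative parts, and using $e^\varepsilon-1\le2\varepsilon$, gives

$$\mathbb E_{x'}Z-\mathbb E_xZ\le2\varepsilon\,\mathbb E_x|Z|+2\delta H.\tag{2}$$

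*Composition.* For every $\delta'>0$, the composition of $B$ mechanisms that are each $(\varepsilon_0,\delta_0)$-DP is $\big(\varepsilon_0\sqrt{2B\ln(1/\delta')}+B\varepsilon_0(e^{\varepsilon_0}-1),\ B\delta_0+\delta'\big)$-DP [5].

*Concentrated privacy.* A mechanism is $\rho$-zCDP if, for all $\alpha>1$, the Rényi divergence of order $\alpha$ between its outputs on neighbouring datasets is at most $\alpha\rho$. For datasets that differ in $k$ clients, the Kullback–Leibler divergence is then at most $k^2\rho$ [6].

## 3 GroupFed: Secure Sums over Random Groups

### 3.1 The GroupFed Protocol

One malicious client can destroy any secure sum in which it takes part. GroupFed therefore uses many smaller sums, each of which measures the data in one random direction.

Let $C_1,C_2$, and then $C_0$, be sufficiently large constants, and suppose that $b\ge C_0\Lambda$. Set

$$B=\min\{\lfloor b/(C_0\Lambda)\rfloor,\,N+d\},\qquad m^*=\lceil C_1(\Lambda+t+d/B+t^2/d)\rceil,\qquad m=\min\{N,m^*\},$$

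$$k=\lfloor N/m\rfloor,\qquad L=\lceil4\sqrt\Lambda\rceil,\qquad \nu=\lceil C_2B\Lambda^4/(k\varepsilon^2)\rceil,\qquad Q=(k+1)(2L+\nu)+1.$$

If $N<C_1(\Lambda+t+d/B)$, nothing is sent and the server outputs $0$. Otherwise the parties run Algorithm 1.

> **Algorithm 1: GroupFed**
>
> **Server (query).** Draw $B$ independent uniform permutations of the clients. Cut each into $m$ groups of size $k$ or $k+1$. Give each of the $Bm$ groups $G$ an independent uniform vector $g_G\in\{-1,1\}^d$.
>
> **Client $i$, for each of its $B$ groups $G$.** Clip $\langle g_G,x_i\rangle$ to $[-L,L]$ and round it without bias to an adjacent integer. Add $\mathrm{Binomial}(\nu,1/2)$ noise. Submit the result to a secure sum over $G$ modulo $Q$.
>
> **Server (decoding).** Read each sum as an integer in $[-(k+1)L,(k+1)(L+\nu)]$, and subtract $|G|\nu/2$ to obtain $y_G$. For $U\subseteq[N]$ define
> $$\psi_U(\theta)=\sum_{G:\,G\cap U=\emptyset}g_G\big(y_G-|G|\langle g_G,\theta\rangle\big).$$
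> Choose $\theta$ in the unit ball and a set $T$ with $|T|\le t$ that minimize $\max_{|T'|\le t}\|\psi_{T\cup T'}(\theta)\|$. Output $\theta$.

The decoder looks for an estimate that still fits the data when any $t$ further clients are discarded.

For $d\ge N$, the usual case with neural networks, there is a *fast variant*. It uses $B=\min\{\lfloor b/(C_0\Lambda)\rfloor,\lceil d/(1+t)\rceil\}$. Its server minimizes $\sum_G\big|y_G/|G|-\langle g_G,\theta\rangle\big|$ over $\mathbb R^d$, which is a linear program, and projects the solution onto the unit ball.

### 3.2 Performance Evaluation

Since $\log Q=O(\Lambda)$, both variants use at most $b$ bits.

**Theorem 1 (Accuracy of GroupFed).** *If $b\ge C_0\Lambda$, GroupFed has error $O(\Lambda^7\Phi)$ against $t$ malicious clients. If $d\ge N$, so does the fast variant.*

Appendix A.1 gives the proof. It allows the adversary to know all data and keys. We have not optimized the power of $\Lambda$.

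## 4 Privacy-Preserving Aggregation

### 4.1 Privacy Model

We consider client-level privacy against a computationally unbounded server. With several rounds, later queries depend on replies that may have been corrupted, and privacy should not be lost when this happens.

A *tampering rule* sits between the clients and the server. In each round it hands the server values computed from its own coins, the queries and the messages so far. The *record* of an execution consists of the coins of the server and of the rule, together with all messages as they were before tampering.

**Definition 3 (Private protocol).** A protocol is $(\varepsilon,\delta)$-private if its record is $(\varepsilon,\delta)$-DP for every tampering rule.

For one round, this says only that the server's view is DP. For several rounds, it holds whenever privacy is proved by adaptive composition over the rounds. Sampling performed by the server earns no privacy credit, because the server knows the sample. Sampling hidden in the keys may earn credit.

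### 4.2 Privacy of GroupFed

**Theorem 2 (Privacy of GroupFed).** *Both variants of GroupFed are $(\varepsilon,\delta)$-private. The guarantee for the remaining clients still holds if the server learns the keys and data of at most $N/2$ clients, fixed before the groups are drawn.*

The proof is in Appendix A.2. Our lower bounds do not assume any resistance to collusion.

### 4.3 Communication Overhead

Our main tool describes what happens when a few messages are destroyed. In the *Random Update Attack*, a fresh uniform set of $t$ clients is drawn in each round, and their messages are replaced by uniform bits. The *history* consists of the server's coins, the attacked sets and the values received.

**Lemma 1 (Tracing under random updates).** *Run an $(\varepsilon,\delta)$-private protocol, with any number of rounds, under the Random Update Attack. Let $\bar t=\max\{t,1\}$. Let the $x_i$ be independent draws from a finitely supported distribution on the unit ball, with mean $\mu$ and covariance at most $I/d$. Let $F$ be any function of the history with $\|F\|\le1$, and put $v=\mathbb E\|F-\mathbb E[F\mid x]\|^2$. Then*

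$$\sum_{i=1}^N\mathbb E\langle F,x_i-\mu\rangle\le2\varepsilon N\sqrt{\frac v{\bar t\,d}}+33N\delta^{2/3}.$$

For $\bar t=1$ this is the usual inequality behind tracing attacks [21, 22]. The lemma says that destroying $t$ random messages per round has the same effect on it as dividing $\varepsilon$ by $\sqrt t$. It is proved in Appendix A.3.

The lemma is useful even when nobody attacks. An accurate estimate carries about $d$ bits of information on the mean. Any $d/(4b)$ messages contain only $d/4$ bits, so most of that information survives their destruction. Lemma 1 limits how much can survive.

**Theorem 3 (Privacy versus bandwidth).** *Let a protocol use $b\le d/72$ bits, and let all clients be honest.*

1. *For any number of rounds, its error is at least $\min\{1/12,\ d/(72Nb)\}$.*
2. *If it has one round and is $(\varepsilon,\delta)$-private, its error is at least*
$$c\min\Big\{1,\frac{d^2}{bN^2\varepsilon^2}\Big\}.$$

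Part 1 is the known cost of compression [10, 11]. We need it for Part 2, so Appendix A.5 proves both.

The bound of Part 2 extends to many rounds when privacy is accounted for one sum at a time. The argument, given in Appendix A.6, is more elementary.

**Theorem 4 (Separately accounted sums).** *Let a protocol consist of any number of adaptively chosen secure sums, each computed with fresh randomness. Suppose that each sum $S$ is $\rho_S$-zCDP on its own, and that $\sum_{S\ni i}\rho_S\le\rho\le1$ for every client $i$ in every execution. If the protocol uses $b\le d/72$ bits, its error with honest clients is at least $c\min\{1,d^2/(bN^2\rho)\}$.*

The standard conversion $\varepsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$ has $\rho\le\varepsilon^2$. Such protocols therefore obey Part 2 of Theorem 3 as well.

## 5 Security Analysis

### 5.1 Security Model

**Adversarial model:** The server follows the protocol. As in [1], the adversary controls some of the clients in each round and wants to degrade the result. We consider two attacks.

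*Random Update Attack.* This attack was defined in Section 4.3. It uses no knowledge of the data or of the other messages. Its malicious set changes from round to round.

*Mimicry Attack.* The malicious set is drawn once. Its members observe the other messages, and then choose their own so that the execution looks like an honest one on a different dataset.

### 5.2 Lower Bounds for Any Number of Rounds

**Theorem 5 (Random Update Attack).** *Every $(\varepsilon,\delta)$-private protocol in the sense of Definitions 1 and 3, with any number of rounds, has error at least*

$$\min\Big\{\frac1{12},\ \frac{\max\{t,1\}\,d}{144N^2\varepsilon^2}\Big\}$$

*under the Random Update Attack.*

**Theorem 6 (Mimicry Attack).** *For $t\ge1$, every such protocol has error at least $\min\{1/4,\ t^2/(1024N^2\varepsilon^2)\}$ against an adversary whose malicious set is the same in all rounds.*

The proofs are in Appendices A.4 and A.7. Neither the bounds nor the condition on $\delta$ depend on the number of rounds. They therefore apply to a whole training run, whatever the clients compute locally.

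**Corollary 1 (Federated training).** *Let each client hold a convex 1-Lipschitz loss on the unit ball of $\mathbb R^d$. Consider any $(\varepsilon,\delta)$-private protocol with stateless clients that outputs a model in this ball. For some losses and some adversary with $t$ malicious clients per round, the expected excess average loss is at least*

$$c\min\Big\{1,\frac{\sqrt{d(1+t)+t^2}}{N\varepsilon}\Big\}.$$

The reduction is given in Appendix A.8.

### 5.3 The Complete Trade-off

**Corollary 2 (Optimal one-round error).** *Let $b\ge C_0\Lambda$, and suppose that $b\le d/72$ or $b\ge N\varepsilon^2/72$. Among $(\varepsilon,\delta)$-private one-round protocols that use $b$ bits, the optimal error against $t$ malicious clients lies between $c\Phi$ and $C\Lambda^7\Phi$.*

Theorems 1 and 2 give the upper bound. If $b\le d/72$, Theorems 3, 5 and 6 give the lower bound. Otherwise both terms of $\Phi$ that involve $b$ are at most $72d/(N^2\varepsilon^2)$, so Theorems 5 and 6 suffice. When $d\ge N\varepsilon^2$, every $b\ge C_0\Lambda$ is covered.

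## 6 Related Work

**Security of Federated Learning:** Cheu, Smith and Ullman [15] showed that non-interactive local privacy amplifies manipulation by a factor $1/\varepsilon$. Theorem 6 carries their idea over to correlated keys and interaction. Its decomposition of two neighbouring executions is related to those used for concurrent composition [25]. Allouah et al. [14] proved a trade-off between privacy and robustness when each client's messages are private on their own. Xiang et al. [16] give optimal rates with a trusted server. Asi et al. [17] bound the robustness of shuffle protocols whose server adds up the messages.

Aggregation in groups was used for fault tolerance by Chan, Shi and Song [19], and against malicious clients by Velicheti, Xia and Koyejo [20]. GroupFed combines this idea with random projections and binomial noise [4]. Its fast variant is linear-programming decoding [26].

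**Privacy of Federated Learning:** Without faults or bandwidth limits, correlated noise can match a trusted server [18]. Vithana et al. [12] optimize correlated Gaussian noise with linear decoders under dropouts, and their error grows linearly with the number of dropouts. The CafCor algorithm of Allouah, Guerraoui and Stephan [13] tolerates malicious clients, and its upper bound contains the terms $(t+1)d/(N^2\varepsilon^2)$ and $t/(N\varepsilon^2)$. In our model, Theorem 5 shows that the first term is necessary for all keys, decoders and numbers of rounds. For mean estimation, Theorem 1 lowers the second to $t^2/(N^2\varepsilon^2)$, up to logarithms.

Our proofs build on fingerprinting [21, 22]. The weights in Lemma 1 extract first-level Fourier coefficients with respect to the attacked set. Bounding mutual information by Fisher information goes back to Efroimovich, and we use the log-Sobolev form of Aras et al. [23].

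**Bandwidth Optimization in Federated Learning:** Under local privacy with $\varepsilon\le1$, one bit per client gives the optimal error $d/(N\varepsilon^2)$ [9]. With a trusted server or a shuffler, Chen, Song, Özgür and Kairouz [8] reach $\tilde O(d/(Nb)+d/(N^2\varepsilon^2))$ by hiding which coordinates each client reports. They remark that the linearity of secure aggregation prevents this gain. The closest lower bound is that of Chen, Choquette-Choo, Kairouz and Suresh [7]. Theorem 3 differs from it in two ways.

- The bound of [7] concerns one sum over all clients, so the server sees only $b$ informative bits. In our model it may see $Nb$ such bits, and no linearity is assumed.
- The bound of [7] comes from compression alone. Our term $d^2/(bN^2\varepsilon^2)$ arises only when both constraints are present, and it determines the error at intermediate bandwidths.

## 7 Summary and Discussion

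Our results support the following observations.

1. For one round, the trade-off between privacy and bandwidth reported in [1] is inherent. Suppose that $d\ge N\varepsilon^2$ and $b\le d/72$. Reaching a small error $E$ then takes $\Omega(d^2/(N^2\varepsilon^2E))$ bits, so halving $\varepsilon$ quadruples this requirement.
2. For stateless clients, the trade-off between privacy and robustness is inherent for any number of rounds. If a fraction $\alpha$ of the clients sends random updates in each round, keys improve on the error of local privacy by a factor of at most $O(1/\alpha)$.
3. The two costs add, through the factor $1+t+d/b$. When $d\ge N\varepsilon^2$, a one-round scheme that must tolerate $t$ malicious clients can shorten its messages to about $d/t$ bits, or to logarithmic length if that is larger, at only a polylogarithmic cost.

Some restriction on state is needed in the second observation. With persistent secrets and an honest majority, interactive secure computation can emulate a trusted server [4]. Our proofs also do not address computational privacy.

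Three questions remain open. We do not know whether Part 2 of Theorem 3 holds for all multi-round protocols, beyond those of Theorem 4. We have not determined the multi-round error when the malicious set is fixed. Finally, we do not have a polynomial-time decoder with error $\tilde O(\Phi)$ for all $d<N$.

## A Appendix

### A.1 Proof of Theorem 1

We use the following standard facts [27, 28].

- A centred sum of $n$ draws from an interval of length 2, independent or without replacement, is subgaussian with variance proxy $n$.
- A product of two subgaussian variables is subexponential, with norm at most the product of their norms.
- A sum of $n$ independent centred variables of subexponential norm at most $\sigma$ exceeds $C\sigma(\sqrt{nz}+z)$ with probability at most $2e^{-z}$.
- The unit sphere has an $\eta$-net of size at most $(1+2/\eta)^d$.
- A uniform $M\times d$ sign matrix has operator norm at most $\sqrt M+C(\sqrt d+z)$, except with probability $2e^{-z^2}$.

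Note that

$$1/B\le 2C_0\Lambda/b+1/(N+d).\tag{3}$$

If $N<C_1(\Lambda+t+d/B)$, one of the three summands is $\Omega(N)$. Then $\Phi\ge c/\Lambda^2$, and the output $0$ is good enough. Otherwise the number of groups $M=Bm$ satisfies $M\ge C_1(\Lambda+tB+d)$ and $kM\ge NB/2$.

The squared error is at most 4 and $\Phi\ge N^{-2}$, so events of probability $O(N^{-2})$ can be ignored. Clipping occurs with probability at most $2NBe^{-L^2/2}\le N^{-2}$. We therefore analyse the unclipped integer sums. Without attack, they satisfy

$$e_G:=y_G-|G|\langle g_G,\bar x\rangle=\langle g_G,s_G\rangle+z_G,\qquad s_G=\sum_{i\in G}(x_i-\bar x).$$

Given the query, the $z_G$ are independent, centred and subgaussian with variance proxy $O(\sigma^2)$, where $\sigma^2=\Lambda k+B\Lambda^4/\varepsilon^2$.

Below, $U$ ranges over the at most $(N+1)^{2t}$ sets with $|U|\le2t$. Let $D(U)$ be the family of groups that meet $U$. For large $C_1$ we have $|D(U)|\le2tB\le M/128$. Each of Steps 1 to 3 fails with probability $O(N^{-2})$.

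*Step 1: the directions.* For all unit vectors $u$,

$$\sum_G\langle g_G,u\rangle^2\le2M,\qquad\sum_G|\langle g_G,u\rangle|\ge M/2.$$

The first bound is the operator norm estimate. For the second, $\mathbb E\langle g,u\rangle^4\le3$ and Hölder's inequality give $\mathbb E|\langle g,u\rangle|\ge1/\sqrt3$. For fixed $u$, the sum is therefore at least $0.55M$ except with probability $e^{-cM}$. Take a union bound over a $1/30$-net, and use that the sum is $\sqrt2M$-Lipschitz in $u$.

By Cauchy–Schwarz, it follows that for all $U$ and all unit $u$,

$$\sum_{G\in D(U)}|\langle g_G,u\rangle|\le\frac M8,\qquad\sum_{G\notin D(U)}|\langle g_G,u\rangle|\ge\frac{3M}8,\qquad\sum_{G\notin D(U)}\langle g_G,u\rangle^2\ge\frac M8.\tag{4}$$

*Step 2: the groups.* We have $\mathbb E\|s_G\|^2\le|G|$. Revealing one more member of $G$ changes the conditional mean of $\|s_G\|$ by at most 2, as a swap of two clients shows. Azuma's inequality gives $\|s_G\|\le C\sqrt{k\Lambda}$ for all $G$.

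Now fix a nonempty $U$ and condition on its positions in the permutations. In one permutation, the other members of the groups in $D(U)$ form a sample without replacement from $[N]\setminus U$, of some size $n\le2tk$. The sum of $s_G$ over these groups has mean

$$\Big(1-\frac n{N-|U|}\Big)\sum_{i\in U}(x_i-\bar x),$$

whose norm is at most $4t$. In each direction its fluctuation has variance proxy $2tk$. Put $z=d+t\Lambda$. Summing over the permutations, and taking a union bound over $U$ and a $1/2$-net, we obtain

$$\Big\|\sum_{G\in D(U)}s_G\Big\|\le4tB+C\sqrt{tkBz}\quad\text{for all }U.$$

*Step 3: the noise.* Condition on permutations that satisfy Step 2. The vectors $X_G=g_Ge_G-s_G$ are independent and centred. Their one-dimensional projections have subexponential norm $O(\sigma)$. The same union bounds give

$$\Big\|\sum_GX_G\Big\|\le C\sigma\sqrt{M(d+\Lambda)},\qquad\Big\|\sum_{G\in D(U)}X_G\Big\|\le C\sigma(\sqrt{tBz}+z)\quad\text{for all }U.$$

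Let $W=\sqrt{dBm^*}$. The choice of $m^*$ gives $M(d+\Lambda)\le2\Lambda W^2$, $tBz\le\Lambda W^2$ and $z\le2\Lambda W$. Since $\sum_Gs_G=0$, for all $U$ we have

$$\Big\|\sum_{G\notin D(U)}g_Ge_G\Big\|=\Big\|\sum_GX_G-\sum_{G\in D(U)}(X_G+s_G)\Big\|\le\Gamma:=4tB+C\Lambda\sigma W.\tag{5}$$

*Step 4: decoding.* Let $\mathbb M$ be the malicious set. If $U\supseteq\mathbb M$, the attack does not affect $\psi_U$. By (5), the pair $(\bar x,\mathbb M)$ has objective value at most $\Gamma$.

Let $(\hat x,T)$ be the minimizer and put $U=T\cup\mathbb M$. Both $\psi_U(\hat x)$ and $\psi_U(\bar x)$ have norm at most $\Gamma$. Their difference is $\sum_{G\notin D(U)}|G|\,g_Gg_G^{\mathsf T}(\bar x-\hat x)$. By (4), this matrix is at least $(kM/8)I$, so $\|\hat x-\bar x\|\le32\Gamma/(NB)$. Using $km^*\le N+m^*$,

$$\|\hat x-\bar x\|^2=O\Big(\frac{t^2}{N^2}+\frac{\Lambda^3d}{NB}+\frac{\Lambda^6dm^*}{N^2\varepsilon^2}\Big).$$

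With (3), the definition of $m^*$ and the trivial bound 4, this is $O(\Lambda^7\Phi)$.

*The fast variant.* Here $1/B\le2C_0\Lambda/b+(1+t)/d$. Since $d\ge N$, the case of output $0$ is handled as before.

Let $\bar x+u$ solve the linear program. Compare its objective with that of $\bar x$. The triangle inequality and (4) give

$$0\ge\sum_{G\notin D(\mathbb M)}\Big(|\langle g_G,u\rangle|-\frac{2|e_G|}k\Big)-\sum_{G\in D(\mathbb M)}|\langle g_G,u\rangle|\ge\frac M4\|u\|-\frac2k\sum_G|e_G|.$$

As $\mathbb Ee_G^2=O(\sigma^2)$, the error is $O(\sigma^2/k^2)=O\big(\Lambda m/N+B\Lambda^4m^2/(N^2\varepsilon^2)\big)$. From $t\le N\le d$ we get $1+t\le3d/B$, and hence $m=O(\Lambda d/B)$. The error is thus $O(\Lambda^6d^2/(BN^2\varepsilon^2))$ and at most 4, so it is $O(\Lambda^7\Phi)$. ∎

### A.2 Proof of Theorem 2

Given the coalition's keys, the other messages in a group are uniform subject to their sum. It therefore suffices to consider the noisy sums over the clients outside the coalition.

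If $k>32\Lambda$, Hoeffding's inequality shows that every group has at least $k/4$ such clients, except with probability $Bme^{-k/8}\le\delta/2$. If $k\le32\Lambda$, we use the protected client's own noise. In both cases, each sum containing that client includes $\mathrm{Binomial}(n,1/2)$ noise with $n\ge C_2B\Lambda^3/(32\varepsilon^2)$.

Changing the client's data shifts such a sum by an integer of size at most $2L$. Put $\delta_0=\delta/(4B)$. With probability $1-\delta_0$ the noise lies within $O(\sqrt{n\Lambda})$ of $n/2$. In this range, enlarged by $2L$, consecutive binomial probabilities have ratio $(n-j)/(j+1)=\exp(O(\sqrt{\Lambda/n}))$. Each sum is thus $(\varepsilon_0,\delta_0)$-DP with

$$\varepsilon_0=O(\Lambda/\sqrt n)=O\big(\varepsilon/\sqrt{C_2B\Lambda}\big).$$

For large $C_2$, composing the client's $B$ sums with $\delta'=\delta/4$ gives $(\varepsilon,\delta/2)$-DP. The bad choices of groups add $\delta/2$. ∎

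### A.3 Proof of Lemma 1

*Step 1: weights.* Let $T$ be the attacked set of a round. Define

$$w_i(T)=1-\frac Nt\mathbf 1[i\in T]\quad\text{if }t\ge1,\qquad w_i=1\quad\text{if }t=0.$$

Then $w_i=1$ for $i\notin T$, and $\mathbb E|w_i|\le2$.

For $t\ge1$ we have $\sum_iw_i=0$ and $\mathbb Ew_i^2=N/t-1$. By symmetry, $\mathbb E[ww^{\mathsf T}]$ has eigenvalues $0$ and $\frac Nt\cdot\frac{N-t}{N-1}\le\frac Nt$. For $t=0$ its norm is $N$. Consequently, every random vector $\varphi$ satisfies

$$\sum_i\|\mathbb E[w_i\varphi]\|^2\le\frac N{\bar t}\,\mathbb E\|\varphi\|^2.\tag{6}$$

*Step 2: one test for each client.* Fix the dataset $x$. For any partial history $h$, let $f(h)$ be the expectation of $F$ when the attacked protocol is continued from $h$ with data $x$. This is well defined for every $h$, because clients are stateless. Write $h_r$ for the history after $r$ rounds and $f_r=f(h_r)$. Thus $f_R=F$ and $\|f_r\|\le1$.

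Let $q$ be the query that follows $h$. Let $A$ denote the attack's coins in that round, namely $T$ and the replacement bits. Let $h\circ(V,A)$ be the resulting history, which depends on $V$ only through $V_{-T}$. Define

$$\varphi(h,V,A)=f(h\circ(V,A))-\mathbb E_{V'\sim P_q^x}f(h\circ(V',A)),$$

$$D_i(h,V)=\mathbb E_A\big[w_i(T)\,\varphi(h,V,A)\big],\qquad Z_{i,r}=\sum_{s\le r}D_i(h_{s-1},V^s).$$

Here $V^s$ denotes the messages of round $s$ before the attack. The attack is a tampering rule, and $Z_{i,r}$ is a function of its record. Also $\|D_i\|\le4$. These functions are defined using $x$, and stay fixed when we change the data below.

Let $x'$ differ from $x$ at most in client $i$. If $i\in T$, then $\mathbb E_{V\sim P_q^{x'}}\varphi(h,V,A)=0$ by (1). If $i\notin T$, then $w_i=1$. The weight can therefore be dropped:

$$\mathbb E_{V\sim P_q^{x'}}D_i(h,V)=\mathbb E_A\mathbb E_{V\sim P_q^{x'}}\varphi(h,V,A)=\mathbb E_{x'}[f_r\mid h_{r-1}=h]-f(h).$$

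Hence, for the filtration that reveals the record round by round,

$$Z_{i,r}-(f_r-f_0)\text{ is a martingale under data }x'.\tag{7}$$

Under data $x$, both $f_r$ and $Z_{i,r}$ are martingales. Moreover $\mathbb E_x[\|\varphi\|^2\mid h_{r-1}]\le\mathbb E_x[\|f_r-f_{r-1}\|^2\mid h_{r-1}]$, since conditioning on $A$ can only reduce the expected variance. Apply (6) in each round and use the orthogonality of martingale increments. With $v(x)=\mathbb E_x\|F-\mathbb E_xF\|^2\le1$, this gives

$$\sum_i\mathbb E_x\|Z_{i,R}\|^2\le\frac N{\bar t}\,v(x).\tag{8}$$

*Step 3: privacy.* Let $x'=x^{i\leftarrow y}$ be $x$ with $x_i$ replaced by $y$. Put

$$u=y-\mu,\qquad z_r=\langle Z_{i,r},u\rangle,\qquad\sigma_i(y)^2=\mathbb E_xz_R^2,\qquad\lambda=\delta^{-1/3}.$$

Let $\tau$ be the first $r$ with $|z_r|>\lambda$, or $R$ if there is none. Since $\|u\|\le2$, we always have $|z_\tau|\le\lambda+8$. Also $\mathbb E_xz_\tau=0$ and $\mathbb E_x|z_\tau|\le\sigma_i(y)$. Optional stopping in (7), followed by (2), gives

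$$\mathbb E_{x'}\langle f_\tau-f_0,u\rangle=\mathbb E_{x'}z_\tau\le2\varepsilon\sigma_i(y)+2\delta(\lambda+8).$$

Privacy and Kolmogorov's maximal inequality give

$$\mathbb E_{x'}\langle F-f_\tau,u\rangle\le4\Pr\nolimits_{x'}[\tau<R]\le4\big(e\,\sigma_i(y)^2/\lambda^2+\delta\big).$$

The variable $f_0$ depends only on the server's coins, so $\mathbb E_{x'}f_0=\mathbb E_xF$. Adding the two bounds,

$$\langle\mathbb E_{x'}F-\mathbb E_xF,\ y-\mu\rangle\le2\varepsilon\sigma_i(y)+\big(11\sigma_i(y)^2+22\big)\delta^{2/3}.\tag{9}$$

*Step 4: averaging.* Draw $y$ independently from the data distribution. By (8) and the covariance bound,

$$\sum_i\mathbb E_y\sigma_i(y)^2\le\frac{Nv(x)}{\bar td}\le N.$$

By Cauchy–Schwarz, the right side of (9), summed over $i$ and averaged over $y$, is at most $2\varepsilon N\sqrt{v(x)/(\bar td)}+33N\delta^{2/3}$.

Finally average over $x$. The pair $(x^{i\leftarrow y},y)$ has the law of $(x,x_i)$, and $y-\mu$ is centred and independent of $x$. The left side of (9) therefore averages to $\mathbb E\langle F,x_i-\mu\rangle$. Jensen's inequality completes the proof. ∎

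### A.4 Proof of Theorem 5

In all lower bounds we assume $\|\hat x\|\le1$, since projection does not increase the error. We write $\mathcal E$ for the error.

For $p\in[-1,1]^d$, let $x_i=\xi_i/\sqrt d$, where the $\xi_{ij}\in\{-1,1\}$ are independent with mean $p_j$. Then $\mu=p/\sqrt d$, the covariance of $x_i$ is at most $I/d$, and $\mathbb E\|\bar x-\mu\|^2\le1/N$. We use the following form of the fingerprinting lemma [21, 22].

**Lemma 2.** *Let $p$ be uniform on $[-1,1]^d$. If $\mathbb E\|\hat x-\bar x\|^2\le1/12$ on every dataset, then $\sum_i\mathbb E\langle\hat x,x_i-\mu\rangle\ge1/3$.*

*Proof.* The derivative of the log-likelihood of $x$ with respect to $p_j$ is

$$\sum_i\frac{\xi_{ij}-p_j}{1-p_j^2}.\tag{10}$$

Hence $\mathbb E[\hat x_j\sum_i(\xi_{ij}-p_j)\mid p]=(1-p_j^2)\,\partial_j\mathbb E[\hat x_j\mid p]$. Integrating by parts and summing over $j$ gives $\sum_i\mathbb E\langle\hat x,x_i-\mu\rangle=2\mathbb E\langle\hat x,\mu\rangle$. Since $\mathbb E\|\mu\|^2=1/3$,

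$$\mathbb E\langle\hat x,\mu\rangle=\tfrac13+\mathbb E\langle\hat x-\bar x,\mu\rangle\ge\tfrac13-\sqrt{\tfrac1{12}\cdot\tfrac13}=\tfrac16.\qquad∎$$

Now suppose that $\mathcal E\le1/12$ under the Random Update Attack. For each $p$, apply Lemma 1 to $F=\hat x$, for which $v\le\mathcal E$. Since $33N\delta^{2/3}\le1/6$, Lemma 2 gives $1/6\le2\varepsilon N\sqrt{\mathcal E/(\bar td)}$. This is the claimed bound. ∎

### A.5 Proof of Theorem 3

We use the data distributions of Appendix A.4. For any prior on $p$,

$$\mathbb E\|\hat x-\mu\|^2\le2(\mathcal E+1/N).\tag{11}$$

**Part 1.** Suppose that $\mathcal E\le1/12$, and let $p$ be uniform on $[-1,1]^d$. Draw in advance the server's coins and the keys for every round and query. Condition on them and on $p$. The protocol is now deterministic and has at most $2^{Nb}$ transcripts. The datasets that lead to a given transcript form a product set $E_1\times\dots\times E_N$.

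Put $a_i=\mathbb E[x_i-\mu\mid x_i\in E_i]$. The $x_i$ are independent given the transcript, so $\mathbb E\langle a_i,a_j\rangle=\mathbb E\langle x_i-\mu,x_j-\mu\rangle=0$ for $i\ne j$. In each direction, $x_i-\mu$ is subgaussian with variance proxy $1/d$. Therefore $\|a_i\|^2\le\frac2d\ln(1/\Pr[E_i])$.

The expectation of $\sum_i\ln(1/\Pr[E_i])$ is the entropy of the transcript. Hence $\mathbb E\|\sum_ia_i\|^2\le2Nb/d$. By Lemma 2 and (11),

$$\frac13\le\mathbb E\Big\langle\hat x-\mu,\sum_ia_i\Big\rangle\le\sqrt{2(\mathcal E+1/N)\cdot2Nb/d}.$$

Thus $\mathcal E\ge d/(36Nb)-1/N\ge d/(72Nb)$.

**Part 2.** Let $t'=\lfloor d/(4b)\rfloor\ge d/(8b)$. If $t'>N$, Part 1 already gives a constant lower bound, so assume $t'\le N$. Part 1 also gives $1/N\le12\mathcal E$. Define

$$a^2=64(\mathcal E+1/N)\le832\,\mathcal E.$$

If $a>1/2$ we are done. Otherwise let $p$ be uniform on $[-a,a]^d$. We measure information in nats.

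*Step 1: accuracy requires information.* By (11), $\sqrt d\,\hat x$ estimates $p$ with mean squared error at most $a^2/32$ per coordinate. The Gaussian maximizes entropy for a given second moment. The server's honest view $W$ therefore satisfies

$$I(p;W)\ge d\ln(2a)-\frac d2\ln\frac{2\pi ea^2}{32}=\frac d2\ln\frac{64}{\pi e}\ge d.$$

*Step 2: most of it survives.* For the analysis only, apply the Random Update Attack with $t'$ clients, and let $Y$ be the history. The protocol has one round, so $W$ is determined by $Y$ and the at most $t'b$ destroyed bits. Hence

$$I(p;Y)\ge d-t'b\ge3d/4.\tag{12}$$

*Step 3: privacy limits the Fisher information.* Fix $p$ and define

$$s_p(Y)=\mathbb E_p\Big[\sum_i(x_i-\mu)\ \Big|\ Y\Big],\qquad J(p)=\mathbb E_p\|s_p(Y)\|^2.$$

Apply Lemma 1 to $F=s_p(Y)/(2N)$, which lies in the unit ball. The left side of the lemma is $J(p)/(2N)$, and $v\le J(p)/(4N^2)$. Thus

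$$J(p)\le2\varepsilon N\sqrt{J(p)/(t'd)}+66N^2\delta^{2/3}.$$

An inequality $J\le\alpha\sqrt J+\beta$ implies $J\le\alpha^2+2\beta$. As $132N^2\delta^{2/3}\le1$, we get

$$J(p)\le\frac{4\varepsilon^2N^2}{t'd}+1.\tag{13}$$

Let $\pi_p(y)=\Pr_p[Y=y]$. The score of $Y$ is the conditional expectation of the score (10). Since $|p_j|\le1/2$,

$$\sum_y\frac{\|\nabla_p\pi_p(y)\|^2}{\pi_p(y)}\le\frac{16}9\,d\,J(p).$$

*Step 4: from Fisher information to mutual information.* The Gaussian log-Sobolev inequality [24] states that, for smooth positive $\phi$ and the standard Gaussian measure,

$$\mathrm{Ent}(\phi):=\mathbb E[\phi\ln\phi]-\mathbb E\phi\,\ln\mathbb E\phi\le\tfrac12\,\mathbb E\big[\|\nabla\phi\|^2/\phi\big].$$

The uniform law on $[-a,a]$ is the image of the standard Gaussian under its rescaled distribution function, which is $a\sqrt{2/\pi}$-Lipschitz. The inequality thus holds for our prior with $a^2/\pi$ in place of $1/2$. Apply it to $\phi(p)=\pi_p(y)$ and sum over $y$:

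$$I(p;Y)=\sum_y\mathrm{Ent}\big(\pi_\cdot(y)\big)\le\frac{16}{9\pi}\,a^2d\ \mathbb EJ(p)\le a^2d\ \mathbb EJ(p).$$

With (12) and (13), this gives $3/4\le4a^2\varepsilon^2N^2/(t'd)+a^2$. Since $a^2\le1/4$,

$$832\,\mathcal E\ge a^2\ge\frac{t'd}{8N^2\varepsilon^2}\ge\frac{d^2}{64\,bN^2\varepsilon^2}.\qquad∎$$

### A.6 Proof of Theorem 4

By a volume argument, the unit ball contains a $1/2$-separated set of at least $2^d$ points. Let $X$ be uniform on this set. Give $X$ to the first $k=\min\{N,\lfloor d/(8\sqrt{b\rho})\rfloor\}\ge1$ clients, and give $0$ to the others. The masked messages reveal nothing beyond the sums.

Condition on the past. Consider a sum $S$ of $\beta_S$ bits that contains $k_S$ of the first $k$ clients. Its divergence from its law on the all-zero dataset is at most $k_S^2\rho_S$. The information it gives about $X$ is therefore at most

$$\min\{\beta_S,\ k_S^2\rho_S\}\le k_S\sqrt{\beta_S\rho_S}.$$

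By the chain rule and Cauchy–Schwarz, the total information is at most

$$\mathbb E\sum_{i\le k}\sum_{S\ni i}\sqrt{\beta_S\rho_S}\le k\sqrt{b\rho}\le d/8.$$

Since $d\ge72$, Fano's inequality shows that any guess of $X$ is wrong with probability at least $1/2$. Hence $\|\hat x-\bar x\|\ge k/(4N)$ with probability at least $1/2$, and $\mathcal E\ge k^2/(32N^2)$. ∎

### A.7 Proof of Theorem 6

We may assume $\varepsilon\ge1/N$, or else argue as in the last paragraph. Let

$$\kappa=e^{-2\varepsilon},\qquad k=\min\big\{N,\max\{t,\lfloor t/(8\varepsilon)\rfloor\}\big\}\ge\min\{N,t/(16\varepsilon)\}.$$

Fix a unit vector $u$. For $0\le j\le k$, let $x^j$ be the dataset in which clients $1,\dots,j$ hold $u$, clients $j+1,\dots,k$ hold $-u$, and the others hold $0$. Write $P^j_q$ for $P^{x^j}_q$. By (1), $P_q^{j-1}$ and $P_q^j$ have a common marginal $P_q(v_{-j})$.

*Converters.* The converter $\mathcal C_j$ transforms a stream of message vectors and changes only entry $j$. With probability $\kappa$ it is idle for the whole run. Otherwise it is active. For its outputs $v^1,\dots,v^r$, put

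$$\alpha_r=\prod_{s\le r}P^j_{q_s}(v^s),\qquad\beta_r=\kappa\prod_{s\le r}P^{j-1}_{q_s}(v^s).$$

In round $r$, an active converter keeps $v_{-j}$ and redraws $v_j$ with probability proportional to

$$\big(\alpha_{r-1}P^j_{q_r}(v)-\beta_{r-1}P^{j-1}_{q_r}(v)\big)_+ .$$

The normalizing constant is at least $(\alpha_{r-1}-\beta_{r-1})P_{q_r}(v_{-j})$, and the rule preserves $\alpha_r>\beta_r$. If the converter ever receives an input with $P_{q_r}(v_{-j})=0$, it makes no further changes.

*Claim.* Place any tampering rule between $\mathcal C_j$ and the server. Then data $x^{j-1}$ with $\mathcal C_j$, and data $x^j$ without $\mathcal C_j$, give views of the server within total variation distance $2\delta/\varepsilon$.

To prove this, let $\mathsf P$ and $\mathsf P'$ be the laws of the rule's record on $x^{j-1}$ and $x^j$, without $\mathcal C_j$. Let $\mathsf P''$ be its law when the rule is fed by $\mathcal C_j$ on data $x^{j-1}$. Condition on the coins of the rule and the server, so that each query is determined by the earlier outputs. Call a sequence *good* if $\alpha_r>\beta_r$ for all $r$, and *bad* otherwise.

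An active converter produces only good sequences. The probability that it is active and outputs a given good prefix of length $r$ is at most $\alpha_r-\beta_r$. Indeed, this holds for $r=0$, and round $r$ multiplies the probability by at most $(\alpha_r-\beta_r)/(\alpha_{r-1}-\beta_{r-1})$. The idle case contributes $\beta_R$ to each sequence. Thus $\mathsf P''\le\mathsf P'$ on good sequences and $\mathsf P''=\kappa\mathsf P$ on bad ones. The distance between $\mathsf P''$ and $\mathsf P'$ is therefore at most $\mathsf P(\text{bad})$.

Summing over the shortest bad prefixes gives $\mathsf P'(\text{bad})\le\kappa\,\mathsf P(\text{bad})$. After averaging over the coins, privacy gives

$$\mathsf P(\text{bad})\le e^\varepsilon\mathsf P'(\text{bad})+\delta\le e^{-\varepsilon}\mathsf P(\text{bad})+\delta.$$

Hence $\mathsf P(\text{bad})\le2\delta/\varepsilon$, which proves the claim.

*The attack.* On data $x^0$, apply independent converters $\mathcal C_1,\dots,\mathcal C_k$ in this order. Use the claim for each $j$, with $\mathcal C_{j+1},\dots,\mathcal C_k$ as the tampering rule. The server's view is then within $2k\delta/\varepsilon\le1/4$ of an honest run on $x^k$.

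The adversary corrupts the clients whose converters are active, and does nothing if there are more than $t$ of them. This cannot happen if $k\le t$. Otherwise it has probability at most $2\varepsilon k/t\le1/4$, by Markov's inequality. The attacked run on $x^0$ and the honest run on $x^k$ are thus within distance $1/2$.

Their means are $2k/N$ apart. In one of the two runs, $\|\hat x-\bar x\|\ge k/N$ with probability at least $1/4$. Therefore $\mathcal E\ge k^2/(4N^2)$, which implies the stated bound.

The assumption on $\varepsilon$ was used only for $2k\delta/\varepsilon\le1/4$, and this still holds for $\varepsilon\ge1/(16N)$. For smaller $\varepsilon$, the protocol is also $(1/(16N),\delta)$-private. The argument with that parameter has $k=N$ and gives $\mathcal E\ge1/4$. ∎

### A.8 Proof of Corollary 1

Let $k=\min\{N,\lceil2\sqrt{d(1+t)+t^2}/\varepsilon\rceil\}$, so that $k\ge\max\{2,t\}$. Give client $i\le k$ the loss $\|\theta-x_i\|^2/4$, which is convex and 1-Lipschitz on the unit ball. Give the other clients the zero loss. Their messages do not depend on $x$ and can be included in $V_0$.

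We obtain a private protocol for $k$ clients, with $\delta\le(12k)^{-3}$. Let $\bar x$ be the mean of $x_1,\dots,x_k$. By Theorems 5 and 6, some dataset and some attack force

$$\mathbb E\|\hat\theta-\bar x\|^2\ge c\min\Big\{1,\frac{d(1+t)+t^2}{k^2\varepsilon^2}\Big\},$$

and the right side is at least a positive constant. The excess average loss equals $\frac k{4N}\|\hat\theta-\bar x\|^2$, so its expectation is $\Omega(k/N)$. ∎
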